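# Sharp Iteration Complexity of the Proximal Fully Parallel Splitting Method for Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

Sun, Liu, and Sun proved that their proximal fully parallel splitting method (PFPSM) converges on stable principal component pursuit (SPCP) when the relaxation factor $\eta$ lies in $(\sqrt3/2,2/\sqrt3)$ and the proximal matrices are positive semidefinite. For every $\eta>0$ and strongly convex subproblems, we give a necessary and sufficient condition for global convergence. Under this condition, and for fixed algorithmic parameters, PFPSM reaches relative KKT residual $\varepsilon$ within
$$O\Big(\frac1\varepsilon+\frac1\mu\log\Big(1+\frac{\mu}{\varepsilon^2}\Big)\Big)$$
iterations, where $\mu$ is the noise parameter of the model. The hidden constant depends neither on $\mu$ nor on the data. For $\mu\le1$ and small $\varepsilon$, instances of size $2\times2$ attain this order. We also prove an $O(1/k)$ bound, with a constant depending on $\mu$, for the residual and the objective error of the last iterate. All results concern the original dynamic step size, and no error bound is assumed.

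## 1. Introduction

Many tasks in imaging and data analysis require splitting a noisy, partially observed matrix $D\in\mathbb R^{p\times q}$ into a low-rank part and a sparse part. A standard convex model is SPCP [1–3], whose penalized form is
$$\min_{L,S}\ f(L,S):=\|L\|_*+\tau\|S\|_1+\frac1{2\mu}\|P_\Omega(D-L-S)\|^2. \tag{1}$$
Here $\tau,\mu>0$, and $P_\Omega$ sets the entries outside the observed index set $\Omega$ to zero. With a third variable for the noise, (1) becomes
$$\min_{L,S,U}\ \|L\|_*+\tau\|S\|_1+\frac1{2\mu}\|P_\Omega(U)\|^2\quad\text{s.t.}\quad L+S+U=D. \tag{2}$$

Fully parallel splittings of the augmented Lagrangian method are attractive for (2), but they need a correction step [4] or proximal regularization [5] to converge. Sun, Liu, and Sun [6] combined the two devices with a dynamic step size and a relaxation factor $\eta$. Their main theorem [6, Theorem 13] gives convergence, without a rate, for $\eta\in(\sqrt3/2,2/\sqrt3)$. They asked whether this interval can be enlarged and how $\eta$ should be chosen.

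The known nonergodic estimates for such methods [4, 5] bound the *squared* residual by $O(1/k)$ or $o(1/k)$, which corresponds to $O(\varepsilon^{-2})$ iterations. On general convex problems this order cannot be improved even for the classical ADMM [7]. Faster rates follow from error bounds, with constants that depend on the instance [8]. They can also be obtained by changing the algorithm, for example by adding momentum [9].

The closest results for an unmodified method concern Douglas–Rachford splitting with one smooth term. Davis and Yin [10, Theorems 3.2 and 3.3] proved $o(1/k)$ rates for the objective error and the residual norm when the step size is below about $1.247$ times the inverse Lipschitz constant of the gradient. Liu and Hu [11] recently obtained sharp last-iterate objective bounds for that method. These works treat a nonexpansive iteration, whereas the step size of PFPSM depends on the current residual and is not confined to the range that guarantees nonexpansiveness.

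In this paper we strengthen the theorem of [6] in three ways.

First, we allow every $\eta>0$ and find the exact condition on the proximal matrices for global convergence (Theorem 7).

Second, and mainly, we show that for fixed parameters satisfying this condition the worst-case iteration count has the order
$$\Gamma_\mu(\varepsilon):=\frac1\varepsilon+\frac1\mu\log\Big(1+\frac\mu{\varepsilon^2}\Big). \tag{3}$$
The upper bound holds for all $\varepsilon,\mu>0$ (Theorem 9), and the lower bound holds for $\mu\le1$ and small $\varepsilon$ (Theorem 15). Thus $\varepsilon^{-2}$ is the true order only while $\varepsilon$ is at least of order $\sqrt\mu$. At high accuracy the order is $1/\varepsilon$, and the Lipschitz constant $1/\mu$ enters only through an additive term. No relation between $\mu$ and the algorithmic parameters is required.

Third, we prove that the last iterate has residual and objective error $O(1/k)$, with constants that depend on $\mu$ but not on the data (Theorem 13).

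Several ideas in the proofs are classical. The energy estimate for proximal steps adapts the one for convex minimization in [12]. Angle-bounded operators are studied in [13, 14], where the linear ones are shown to generate analytic semigroups. Lemma 12 uses a perturbation of Brøndsted–Rockafellar type [15] on windows shrinking toward the final iterate, a device related to [16]. Slow convergence caused by a small angle between subspaces is familiar from [17].

Section 2 fixes notation. Section 3 recalls the method and proves the convergence theorem and the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|A\|_P^2=\langle A,PA\rangle$ for symmetric $P$. Put $X=(X_1,X_2,X_3)=(L,S,U)$, denote the three terms of the objective of (2) by $\theta_i(X_i)$, and let $\theta(X)$ be their sum.

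Points $W=(X,\Lambda)$ of $\mathcal W=(\mathbb R^{p\times q})^4$ are regarded as $4p\times q$ matrices. The KKT operator of (2) is
$$T(X,\Lambda)=\Big(\partial\theta_1(X_1)-\Lambda,\ \partial\theta_2(X_2)-\Lambda,\ \partial\theta_3(X_3)-\Lambda,\ \sum_{i=1}^3X_i-D\Big).$$
Its zero set $\mathcal W^*$ is nonempty for every $D$. Indeed, the coercive function $f$ has a minimizer $(X_1^*,X_2^*)$, and one can take $X_3^*=D-X_1^*-X_2^*$ and $\Lambda^*=\nabla\theta_3(X_3^*)$.

We use the following case of Minty's theorem [18].

**Lemma 1.** *Let $d:\mathcal W\to\mathcal W$ be continuous and monotone, let $Q\succ0$, and let $s>0$. Then $Z\mapsto Z+sQ^{-1}d(Z)$ is a bijection of $\mathcal W$.*

## 3. The Proximal Fully Parallel Splitting Method and Its Complexity

For $\beta>0$, the augmented Lagrangian of (2) is
$$\mathcal L_\beta(X,\Lambda)=\theta(X)-\Big\langle\Lambda,\sum_iX_i-D\Big\rangle+\frac\beta2\Big\|\sum_iX_i-D\Big\|^2.$$
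Let $R_i\in\mathbb R^{p\times p}$ be symmetric, possibly indefinite, with $H_i:=\beta I+R_i\succ0$. This makes the subproblems below strongly convex. Put $G=\operatorname{diag}\{H_1,H_2,H_3,I/(\eta\beta)\}$.

*Algorithm 2* (PFPSM [6], with enlarged parameter ranges).

*Step 0.* Choose $\eta>0$, $\gamma\in(0,2)$, a symmetric positive definite $Q\in\mathbb R^{4p\times4p}$, and $W^0\in\mathcal W$.

*Step 1* (prediction). For $i=1,2,3$ in parallel, let $\widetilde X_i^k$ minimize $\mathcal L_\beta(X,\Lambda^k)+\frac12\|X_i-X_i^k\|_{R_i}^2$ over $X_i$, with $X_j=X_j^k$ for $j\ne i$. Put $\widetilde\Lambda^k=\Lambda^k-\eta\beta(\sum_i\widetilde X_i^k-D)$.

*Step 2* (correction). If $\widetilde W^k=W^k$, put $W^{k+1}=W^k$. Otherwise put
$$W^{k+1}=W^k-\gamma\alpha_kQ^{-1}G(W^k-\widetilde W^k),\qquad \alpha_k=\frac{\varphi_k}{\|Q^{-1}G(W^k-\widetilde W^k)\|_Q^2},$$
where
$$\varphi_k=\|W^k-\widetilde W^k\|_G^2+\frac1\eta\Big\langle\Lambda^k-\widetilde\Lambda^k,\sum_i(X_i^k-\widetilde X_i^k)\Big\rangle+\frac{1-\eta}{\eta^2\beta}\|\Lambda^k-\widetilde\Lambda^k\|^2.$$

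For any $W$, let $\widetilde W$ be its predictor and define
$$d(W)=G(W-\widetilde W),\qquad Y(W)=\Lambda-\beta\Big(\sum_iX_i-D\Big),\qquad \widehat W=(\widetilde X,Y).$$
The blocks of $d$ are $d_i=H_i(X_i-\widetilde X_i)$ for $i\le3$ and $d_4=r:=\sum_i\widetilde X_i-D$. Define matrices $N$ and $M$ by
$$N\xi=\Big(H_1^{-1}\xi_1,\ H_2^{-1}\xi_2,\ H_3^{-1}\xi_3,\ \beta\xi_4+\beta\sum_{i=1}^3H_i^{-1}\xi_i\Big),\qquad M=\frac{N+N^\top}2.$$
The first lemma of this section identifies $d(W)$ as a KKT residual at $\widehat W$.

**Lemma 3.** *One has $W=\widehat W+Nd(W)$ and $\varphi_k=\|d(W^k)\|_M^2$. Moreover,*
$$d(W)=\xi\iff\xi\in T(W-N\xi). \tag{4}$$
*In particular, $d(W)=0$ if and only if $W\in\mathcal W^*$.*

*Proof.* Write $x_i=X_i-\widetilde X_i=H_i^{-1}d_i$. The first identity follows from $r+\sum_ix_i=\sum_iX_i-D$. Since $\Lambda-\widetilde\Lambda=\eta\beta r$, at $W=W^k$ we have
$$\varphi_k=\sum_i\|x_i\|_{H_i}^2+\eta\beta\|r\|^2+\beta\Big\langle r,\sum_ix_i\Big\rangle+(1-\eta)\beta\|r\|^2=\langle d,Nd\rangle.$$

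The solution of the $i$th subproblem is characterized by
$$Y+H_i(X_i-\widetilde X_i)\in\partial\theta_i(\widetilde X_i). \tag{5}$$
Hence $d(W)\in T(\widehat W)$. Conversely, let $\xi\in T(W-N\xi)$. The fourth component of this inclusion shows that the fourth block of $W-N\xi$ is $Y(W)$. The first three components then say that $X_i-H_i^{-1}\xi_i$ satisfies (5), so it equals $\widetilde X_i$. Thus $\xi=d(W)$. ∎

*Remark 4.* Neither $d$ nor $M$ involves $\eta$. For a fixed $Q$, the iterates $W^k$ are therefore independent of $\eta$. With the choice $Q=G$ used in the experiments of [6], $\eta$ acts only through the metric.

Completing squares gives
$$\|\xi\|_M^2=\sum_{i=1}^3\Big\|\xi_i+\frac\beta2\xi_4\Big\|_{H_i^{-1}}^2+\frac\beta4\Big\langle\xi_4,\Big(4I-\beta\sum_{i=1}^3H_i^{-1}\Big)\xi_4\Big\rangle.$$
So $M\succ0$ exactly when
$$\beta\sum_{i=1}^3(\beta I+R_i)^{-1}\prec4I. \tag{6}$$
This holds whenever all $R_i\succeq0$. For $R_i=\nu\beta I$ it reads $\nu>-1/4$, which is the three-block case of the threshold used by Xu and He [19] for a scheme with a different, constant correction.

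Except in the necessity part of Theorem 7, we assume (6) from now on. Let $m=\lambda_{\min}(M)$, and let $a\le b$ be the extreme eigenvalues of $Q^{1/2}MQ^{1/2}$. Set
$$\rho(W)=\|d(W)\|_{Q^{-1}},\qquad\rho_k=\rho(W^k),\qquad\delta_k=\min_{W^*\in\mathcal W^*}\|W^k-W^*\|_Q.$$
With $t_k=\gamma\alpha_k$, and $\alpha_k:=a$ when $\rho_k=0$, the method reads
$$W^{k+1}=W^k-t_kQ^{-1}d(W^k),\qquad\gamma a\le t_k\le\gamma b,\qquad t_k\rho_k^2=\gamma\|d(W^k)\|_M^2. \tag{7}$$

The letter $C$ denotes positive constants that depend only on $\gamma$, $m$, $\|N\|_2$, and the extreme eigenvalues of $Q$. They never depend on $D,\Omega,\tau,\mu$, or $W^0$. For $R_i=\nu\beta I$ and $Q=G$, they depend only on $\beta,\nu,\eta,\gamma$, and so are also independent of $p$ and $q$.

The analysis uses the three quantities
$$g(W)=\nabla\theta_3(\widetilde X_3)=Y+d_3,\qquad\Phi(W)=\theta(\widetilde X)-\langle Y,r\rangle,$$
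$$B(W,W')=\langle d(W)-d(W'),W-W'\rangle.$$

**Lemma 5.** *Let $W,W'\in\mathcal W$, and let primes mark quantities evaluated at $W'$. Then*
$$\Phi-\Phi'\ge\langle d',\widehat W-\widehat W'\rangle-\langle r+r',Y-Y'\rangle+\frac\mu2\|g-g'\|^2, \tag{8}$$
$$B(W,W')\ge\|d-d'\|_M^2+\mu\|g-g'\|^2. \tag{9}$$
*Consequently, $d$ is monotone and $(1/m)$-Lipschitz, and*
$$\|d-d'\|^2\le\frac{B(W,W')}m,\qquad\|Y-Y'\|^2\le C\Big(1+\frac1\mu\Big)B(W,W'). \tag{10}$$

*Proof.* By (5), $d_i'+Y'\in\partial\theta_i(\widetilde X_i')$. The subgradient inequalities for $\theta_1,\theta_2$ and the exact expansion of the quadratic $\theta_3$ give
$$\theta(\widetilde X)-\theta(\widetilde X')\ge\sum_{i=1}^3\langle d_i',\widetilde X_i-\widetilde X_i'\rangle+\langle Y',r-r'\rangle+\frac\mu2\|g-g'\|^2.$$
Adding $\langle Y',r'\rangle-\langle Y,r\rangle$ to both sides yields (8).

Now add (8) to its copy with $W$ and $W'$ exchanged. This gives $\langle d-d',\widehat W-\widehat W'\rangle\ge\mu\|g-g'\|^2$, and (9) follows from $W=\widehat W+Nd$. The remaining claims follow from (9), the Cauchy–Schwarz inequality, and $Y=g-d_3$. ∎

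To handle the dynamic step size, we compare the iterates with a proximal point sequence that uses the same steps. Given an index $j$ and a point $Z$, Lemma 1 allows us to define the *comparison sequence started at $(j,Z)$*:
$$Z^j=Z,\qquad Z^{k+1}+t_kQ^{-1}d(Z^{k+1})=Z^k\quad(k\ge j). \tag{11}$$
It serves only in the proofs.

**Lemma 6.** *Along (11), $\rho(Z^k)$ is nonincreasing, and so is $\|Z^k-W^*\|_Q$ for every $W^*\in\mathcal W^*$. Furthermore,*
$$\sum_{k\ge j}B(Z^k,Z^{k+1})\le b\,\rho(Z)^2, \tag{12}$$
$$\|W^{k+1}-Z^{k+1}\|_Q^2\le\|W^k-Z^k\|_Q^2-c_1B(W^k,Z^{k+1})+c_2\,\rho(Z^{k+1})^2, \tag{13}$$
*where $c_1=\gamma(2-\gamma)a/2$ and $c_2=4\gamma^2b^2/(2-\gamma)$.*

*Proof.* By (11),
$$0\le B(Z^k,Z^{k+1})=t_k\langle d(Z^k)-d(Z^{k+1}),Q^{-1}d(Z^{k+1})\rangle\le\frac{t_k}2\big(\rho(Z^k)^2-\rho(Z^{k+1})^2\big).$$
This proves the first monotonicity claim and, as $t_k\le2b$, also (12). The second monotonicity claim follows from
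$$\|Z^k-W^*\|_Q^2=\|Z^{k+1}-W^*\|_Q^2+2t_kB(Z^{k+1},W^*)+t_k^2\rho(Z^{k+1})^2.$$

For (13), put $V=W^k-Z^{k+1}$ and $B=B(W^k,Z^{k+1})$. Then
$$W^{k+1}-Z^{k+1}=V-t_kQ^{-1}d(W^k),\qquad W^k-Z^k=V-t_kQ^{-1}d(Z^{k+1}).$$
Subtracting the squared norms and using (7), we get
$$\|W^{k+1}-Z^{k+1}\|_Q^2-\|W^k-Z^k\|_Q^2\le-2t_kB+t_k\gamma\|d(W^k)\|_M^2.$$
By (9), $\|d(W^k)\|_M\le\sqrt B+\sqrt b\,\rho(Z^{k+1})$. Young's inequality then gives
$$\gamma\|d(W^k)\|_M^2\le\Big(1+\frac\gamma2\Big)B+\frac{\gamma(2+\gamma)}{2-\gamma}\,b\,\rho(Z^{k+1})^2.$$
Together with $\gamma a\le t_k\le\gamma b$, this proves (13). ∎

**Theorem 7.** *Fix any instance of (2), any $\beta,\eta>0$, $\gamma\in(0,2)$, $Q\succ0$, and symmetric $R_i$ with $\beta I+R_i\succ0$. Then PFPSM converges to a point of $\mathcal W^*$ from every $W^0$ if and only if (6) holds.*

*Proof.* Assume (6). A comparison sequence started at $W^*\in\mathcal W^*$ is constant. Hence (13) and (9) give
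$$\|W^{k+1}-W^*\|_Q^2\le\|W^k-W^*\|_Q^2-ac_1\rho_k^2. \tag{14}$$
The iterates are therefore bounded and $\rho_k\to0$. By continuity of $d$, they have a cluster point in $\mathcal W^*$, and (14) shows that the whole sequence converges to it.

Suppose that (6) fails. Choose $r\ne0$ with $\beta\langle r,\sum_iH_i^{-1}r\rangle\ge4\|r\|^2$. For $\xi=(-s\beta r,-s\beta r,-s\beta r,r)$ we have
$$\langle\xi,M\xi\rangle=\beta\|r\|^2-s(1-s)\beta^2\Big\langle r,\sum_iH_i^{-1}r\Big\rangle,$$
which vanishes for some $s\in(0,1/2]$. Fix this $s$, and let $(\bar X,\bar\Lambda)$ be a KKT point of (2) with data $D+r$. Then $\xi\in T(\bar X,\bar\Lambda+s\beta r)$.

By (4), the point $W^0=(\bar X,\bar\Lambda+s\beta r)+N\xi$ satisfies $d(W^0)=\xi\ne0$. Its step size $\alpha_0$ is zero, so the method stays at $W^0\notin\mathcal W^*$ forever. ∎

Inequality (14) shows that $\delta_k$ is nonincreasing and that
$$\sum_{k\ge0}\rho_k^2\le C\delta_0^2. \tag{15}$$
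This alone gives the usual $O(\varepsilon^{-2})$ complexity. The next lemma improves on it by bounding the whole remaining sum in terms of the current residual.

**Lemma 8.** *For every $j\ge0$,*
$$\sum_{k\ge j}\rho_k^2\le C\Big(\delta_j\rho_j+\frac{\rho_j^2}\mu\Big). \tag{16}$$

*Proof.* Take the comparison sequence started at $(j,W^j)$. By (9),
$$\rho_k\le\rho(Z^{k+1})+\sqrt{B(W^k,Z^{k+1})/a}. \tag{17}$$
Summing (13), whose initial distance term is zero, we obtain
$$\sum_{k\ge j}\rho_k^2\le2\Big(1+\frac{c_2}{ac_1}\Big)\sum_{k\ge j}\rho(Z^{k+1})^2. \tag{18}$$

To bound the right-hand side, apply (8) with $W=Z^k$ and $W'=Z^{k+1}$. Let $\Delta$ denote the value at $Z^k$ minus the value at $Z^{k+1}$. Then $\Delta\widehat W=t_kQ^{-1}d'-N\Delta d$ and $r+r'=2r'+\Delta r$, so
$$\begin{aligned}t_k\rho(Z^{k+1})^2&\le\Delta\Phi+\langle d',N\Delta d\rangle+\langle2r'+\Delta r,\Delta Y\rangle\\&\le\Delta\Phi+\frac{\gamma a}2\rho(Z^{k+1})^2+C\Big(1+\frac1\mu\Big)B(Z^k,Z^{k+1}).\end{aligned} \tag{19}$$
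The second line uses Young's inequality and (10).

Let $W^*\in\mathcal W^*$ be nearest to $W^j$ in the $Q$-norm. Applying (8) to a point $W$ and to $W^*$, in both orders, gives
$$|\Phi(W)-\Phi(W^*)|\le2\|d(W)\|\,\|\widehat W-W^*\|\le C\rho(W)\|W-W^*\|_Q.$$
The last step uses $\widehat W=W-Nd(W)$ and the Lipschitz continuity of $d$. By Lemma 6, it follows that $|\Phi(Z^k)-\Phi(W^*)|\le C\rho_j\delta_j$ for all $k\ge j$.

Now sum (19), using $t_k\ge\gamma a$ and (12):
$$\sum_{k\ge j}\rho(Z^{k+1})^2\le C\rho_j\delta_j+C\Big(1+\frac1\mu\Big)\rho_j^2.$$
Since $\rho_j\le C\delta_j$, this and (18) imply (16). ∎

Define the iteration count for relative accuracy $\varepsilon$ by
$$K(\varepsilon)=\min\{k\ge0:\rho_k\le\varepsilon\delta_0\}.$$
The stopping test of [6] measures $W^k-\widetilde W^k=G^{-1}d(W^k)$, so it agrees with a test on $\rho_k$ up to factors that depend only on $G$ and $Q$.

**Theorem 9.** *Under (6), for every instance of (2), every $W^0$, and every $\varepsilon>0$,*
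$$K(\varepsilon)\le C\Big(\frac1\varepsilon+\frac1\mu\log\Big(1+\frac\mu{\varepsilon^2}\Big)\Big).$$

*Proof.* We may assume $\delta_0>0$. The function $K$ is finite and nonincreasing, and it vanishes for large arguments. Fix $x>0$. Every index $k$ with $K(x)\le k<K(x/2)$ has $\rho_k>x\delta_0/2$. Thus (15), and (16) with $j=K(x)$, give
$$\big(K(x/2)-K(x)\big)\frac{x^2}4\le C\min\Big\{1,\ x+\frac{x^2}\mu\Big\}.$$
With $y=\mu/x^2$, this implies
$$K(x/2)-K(x)\le C\Big(\frac1x+\frac{\min\{1,y\}}\mu\Big).$$
Moreover,
$$\log\frac{1+4y}{1+y}\ge\frac{3y}{1+4y}\ge\frac35\min\{1,y\}.$$
In the notation (3), we conclude that $K(x/2)-K(x)\le C\big(\Gamma_\mu(x/2)-\Gamma_\mu(x)\big)$. Summing over $x=2\varepsilon,4\varepsilon,8\varepsilon,\dots$ proves the theorem. ∎

*Remark 10.* From (7) and (9),
$$\rho_{k+1}^2\le\rho_k^2-\Big(\frac{2a}{t_k}-1\Big)\|d(W^{k+1})-d(W^k)\|_{Q^{-1}}^2.$$
If $\gamma b\le2a$, for instance if $Q=M^{-1}$, the residual is therefore nonincreasing, and every iterate after the $K(\varepsilon)$th is also $\varepsilon$-accurate.

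For other parameters this argument is unavailable. We show instead that the residual can never grow by more than a fixed factor. The first step is to prove that $d$ is angle-bounded.

**Lemma 11.** *There is a number $\sigma$ with $1\le\sigma\le C(1+1/\mu)$ such that*
$$\langle d(Z')-d(Z),W-Z'\rangle\le\sigma B(W,Z)\qquad\text{for all }W,Z,Z'\in\mathcal W. \tag{20}$$

*Proof.* Let $\Delta$ denote the value at $W$ minus the value at $Z$, and let $\Delta'$ denote the value at $Z'$ minus the value at $Z$. Put $B=B(W,Z)$. Add (8) for the ordered pairs $(Z',Z)$, $(W,Z')$, and $(Z,W)$, and discard two of the nonnegative quadratic terms. The result is
$$\langle\Delta'd,\Delta\widehat W-\Delta'\widehat W\rangle\le\langle\Delta d,\Delta\widehat W\rangle+\langle\Delta'r,\Delta Y\rangle-\langle\Delta r,\Delta'Y\rangle-\frac\mu2\|\Delta'g\|^2.$$
We have $\langle\Delta d,\Delta\widehat W\rangle=B-\|\Delta d\|_M^2\le B$ and $\|\Delta'Y\|\le\|\Delta'g\|+\|\Delta'd\|$. Also,
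$$W-Z'=\Delta\widehat W-\Delta'\widehat W+N(\Delta d-\Delta'd).$$
With $h=\|\Delta Y\|+(1+\|N\|_2)\|\Delta d\|$, it follows that
$$\begin{aligned}\langle\Delta'd,W-Z'\rangle&\le B+h\|\Delta'd\|-m\|\Delta'd\|^2+\|\Delta d\|\,\|\Delta'g\|-\frac\mu2\|\Delta'g\|^2\\&\le B+\frac{h^2}{4m}+\frac{\|\Delta d\|^2}{2\mu}.\end{aligned}$$
By (10), the last expression is at most $C(1+1/\mu)B$. ∎

**Lemma 12.** *For all $j\le k$, one has $\rho_k\le C(1+1/\mu)\rho_j$.*

*Proof.* Fix $k$. Put $\kappa=80\sigma/c_1$ and $n_0=\kappa^2c_2$. Since $\sigma\ge1$ and $c_2/c_1^2\ge2$, we have $n_0\ge20$. For an index $j\le k$ and a point $Z$, let
$$n=k-j+1,\qquad\Psi(j,Z)=\rho(Z)+\frac\kappa n\|W^j-Z\|_Q.$$
For the comparison sequence started at $(j,Z)$, Lemma 6 gives
$$c_1\sum_{i=j}^kB(W^i,Z^{i+1})\le\|W^j-Z\|_Q^2+c_2n\,\rho(Z)^2. \tag{21}$$

*Case $n\le n_0$.* Since $n^2/\kappa^2\le c_2n_0$, the right-hand side of (21) is at most $c_2n_0\Psi(j,Z)^2$. Inequality (17) holds for any comparison sequence, so
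$$\rho_k\le\Big(1+\frac{\kappa c_2}{\sqrt{ac_1}}\Big)\Psi(j,Z). \tag{22}$$

*Case $n>n_0$.* We replace $(j,Z)$ by a pair whose index is closer to $k$. Put
$$h=\frac{\|W^j-Z\|_Q}n+\rho(Z)\sqrt{\frac{c_2}n},$$
so that the right-hand side of (21) is at most $n^2h^2$. At least $n/4-1\ge n/5$ indices $i$ satisfy $n/4\le k-i+1\le n/2$. For one of them,
$$B(W^i,Z^{i+1})\le5nh^2/c_1.$$
Let $s=n/(4\kappa)$. By Lemma 1, there is a point $Z'$ with
$$Z'+sQ^{-1}\big(d(Z')-d(Z^{i+1})\big)=W^i.$$
Then (20) yields
$$\|W^i-Z'\|_Q^2\le s\sigma B(W^i,Z^{i+1})\le\frac{n^2h^2}{64},$$
and consequently
$$\rho(Z')\le\rho(Z^{i+1})+\frac{\|W^i-Z'\|_Q}s\le\rho(Z)+\frac{\kappa h}2.$$
As $k-i+1\ge n/4$, these two estimates give
$$\Psi(i,Z')\le\rho(Z)+\kappa h\le\Big(1+\sqrt{\frac{n_0}n}\Big)\Psi(j,Z). \tag{23}$$

Start from the pair $(j,W^j)$, for which $\Psi=\rho_j$, and repeat the replacement until $n\le n_0$. Each replacement at least halves $n$. The product of the factors in (23) is therefore at most $\exp\big(\sum_{l\ge0}2^{-l/2}\big)<31$. Now (22) and $\kappa\le C(1+1/\mu)$ finish the proof. ∎

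**Theorem 13.** *Under (6), for every instance of (2), every $W^0$, and every $k\ge0$,*
$$\rho_k\le C\Big(1+\frac1\mu\Big)^{3/2}\frac{\delta_0}{k+1},\qquad f(\widetilde X_1^k,\widetilde X_2^k)-\min f\le C\Big(1+\frac1\mu\Big)^{5/2}\frac{\delta_0^2}{k+1}.$$
*Along each trajectory, both left-hand sides are $o(1/k)$.*

*Proof.* Since $\log(1+x)\le\sqrt x$, Theorem 9 gives $K(\varepsilon)\le C(1+\mu^{-1/2})/\varepsilon$. Choose $\varepsilon$ so that this bound equals $(k+1)/2$. Then $K(\varepsilon)\le k$, and Lemma 12 with $j=K(\varepsilon)$ proves the first estimate.

Because $D-\widetilde X_1-\widetilde X_2=\widetilde X_3-r$, relation (5) shows that
$$\big(d_i-d_3+P_\Omega(r)/\mu\big)_{i=1,2}\in\partial f(\widetilde X_1,\widetilde X_2).$$
If $W^*$ is the solution nearest to $W^k$, then $\|\widehat W^k-W^*\|\le C\delta_k$. By convexity, the objective error is thus at most $C(1+1/\mu)\rho_k\delta_k$, which proves the second estimate.

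Finally, apply both estimates with $W^{\lfloor k/2\rfloor}$ as the initial point. Since $\delta_{\lfloor k/2\rfloor}\to0$, the $o(1/k)$ claims follow. ∎

## 4. Worst-Case Examples

This section shows that both terms in Theorem 9 are needed. Let $p=q=2$, let all entries be observed, and fix any algorithmic parameters satisfying (6).

**4.1. The Instances and Their Linear Limit.** For $\omega\in[0,1/4]$ and $\ell>0$, put
$$u=\begin{pmatrix}\sqrt{1-\omega}\\\sqrt\omega\end{pmatrix},\qquad v=\begin{pmatrix}-\sqrt\omega\\\sqrt{1-\omega}\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix},$$
$$\tau=1-\omega,\qquad D=(\ell+\mu)uu^\top+\ell E. \tag{24}$$
The $(1,1)$ entry of $uu^\top$ equals $\tau$, and its other entries lie in $[0,\tau)$. Hence $W_\ell^*=(\ell uu^\top,\ell E,\mu uu^\top,uu^\top)$ is a KKT point.

In the variable $w=W-W_\ell^*$, the method is PFPSM for right-hand side zero and the functions $\theta_i(X_i^*+\cdot)-\theta_i(X_i^*)-\langle uu^\top,\cdot\rangle$. As $\ell\to\infty$, their values at a matrix $A$ converge to
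$$|v^\top Av|,\qquad\sum_{(i,j)\ne(1,1)}\big(\tau|A_{ij}|-u_iu_jA_{ij}\big),\qquad\frac{\|A\|^2}{2\mu}. \tag{25}$$
For the first limit, note that $\|\ell uu^\top+A\|_*-\ell$ tends to the directional derivative of the nuclear norm at $uu^\top$. The subdifferential there is $\{uu^\top+zvv^\top:|z|\le1\}$.

Finite convex functions that converge pointwise converge locally uniformly, so the solutions of the strongly convex subproblems converge as well. The residual maps $w\mapsto d(W_\ell^*+w)$ thus converge pointwise to the residual map of (25). As they are all $(1/m)$-Lipschitz, the convergence is locally uniform.

The first two functions in (25) vanish on the subspaces
$$V_1=\{A:v^\top Av=0\},\qquad V_2=\mathbb RE.$$
At every point of $V_i$, the subdifferential of the $i$th function is one fixed neighborhood of zero in $V_i^\perp$. By (5), the limiting residual map therefore agrees near $w=0$ with the linear map $\bar d$ obtained by replacing these two functions with the indicators of $V_1$ and $V_2$.

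For $\xi=\bar d(w)$ and $(\widetilde X,Y)=w-N\xi$, we have
$$\widetilde X_i\in V_i,\quad\xi_i+Y\in V_i^\perp\quad(i=1,2),\qquad\widetilde X_3=\mu(\xi_3+Y),\qquad\sum_{i=1}^3\widetilde X_i=\xi_4. \tag{26}$$
Explicitly, write $w=(X,\Lambda)$. For $i=1,2$, the block $\widetilde X_i$ is the $H_i$-orthogonal projection of $X_i+H_i^{-1}Y$ onto $V_i$, and $\widetilde X_3=\mu(I+\mu H_3)^{-1}(H_3X_3+Y)$. These formulas define $\bar d$ for all $(\omega,\mu)\in[0,1/4]\times[0,1]$, and it depends continuously on these two parameters.

**Lemma 14.** *There is $s_0\in(0,1/(4b)]$, depending only on the algorithmic parameters, with the following property. For all $\mu\in(0,1]$ and $s\in(0,s_0]$, there is $\omega\in(0,1/4]$ such that $Q^{-1}\bar d$ has an eigenvalue $\lambda$ with*
$$|\lambda|=s,\qquad0\le\operatorname{Re}\lambda\le\zeta:=\min\{s,\ C(s^2+\mu)\}.$$

*Proof.* At $\omega=0$ we have $E\in V_1$, so $(E,-E,0,0)$ lies in the kernel of $\bar d$.

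At $\omega=1/4$ we have $\langle vv^\top,E\rangle\ne0$, so $V_1\cap V_2=V_1^\perp\cap V_2^\perp=\{0\}$. If $\xi=0$, then (26) gives in turn $Y=0$, $\widetilde X_3=0$, and $\widetilde X_1=\widetilde X_2=0$. Thus $\bar d$ is invertible at $\omega=1/4$ for every $\mu\in[0,1]$.

The smallest modulus of an eigenvalue of $Q^{-1}\bar d$ is continuous in $(\omega,\mu)$. It is zero at $\omega=0$. By compactness, at $\omega=1/4$ it is at least some $s_0\in(0,1/(4b)]$ independent of $\mu$. The intermediate value theorem provides $\omega$ and $\lambda$ with $|\lambda|=s$.

Next, (26) and $w=(\widetilde X,Y)+N\xi$ imply
$$\langle\xi,w\rangle=\|\xi\|_M^2+\mu\|\xi_3+Y\|^2. \tag{27}$$
In particular, $\|\xi\|\le\|w\|/m$, and so $\|\xi_3+Y\|\le C\|w\|_Q$. Therefore
$$0\le\langle\bar d(w),w\rangle\le b\|Q^{-1}\bar d(w)\|_Q^2+C\mu\|w\|_Q^2.$$
Adding these inequalities for the real and imaginary parts of an eigenvector gives $0\le\operatorname{Re}\lambda\le bs^2+C\mu$. The bound $\operatorname{Re}\lambda\le s$ is immediate. ∎

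**4.2. The Lower Bound.** The dynamic step size cannot quickly remove the component belonging to $\lambda$, because $t_k$ is bounded.

**Theorem 15.** *Let $p=q=2$, and fix $\beta,\eta,\gamma,Q,R_i$ satisfying (6). There are $c,\varepsilon_0>0$, depending only on these parameters, such that for all $\mu\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$, some instance (24) and some initial point satisfy*
$$K(\varepsilon)\ge c\Big(\frac1\varepsilon+\frac1\mu\log\Big(1+\frac\mu{\varepsilon^2}\Big)\Big).$$

*Proof.* Put $\varepsilon_0=s_0/2$. Given $s\in(\varepsilon,s_0]$, take $\omega,\lambda,\zeta$ from Lemma 14. A left eigenvector defines a complex-valued linear functional $\psi$ on $\mathcal W$ with $\psi(Q^{-1}\bar d(w))=\lambda\psi(w)$. Normalize it so that $\max_{\|w\|_Q=1}|\psi(w)|=1$, and choose a small $w^0\ne0$ with $|\psi(w^0)|=\|w^0\|_Q$.

Run (7) from $w^0$ with $\bar d$ in place of $d$. By (27) and $\gamma<2$, the norm $\|w^k\|_Q$ is nonincreasing, so the iterates stay in the region where $\bar d$ is the limiting residual map. Since $0\le t_j\operatorname{Re}\lambda\le2b\zeta\le1/2$, we have $|1-t_j\lambda|\ge\exp(-4b\zeta)$. Hence
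$$\|\bar d(w^k)\|_{Q^{-1}}\ge s|\psi(w^k)|=s\|w^0\|_Q\prod_{j<k}|1-t_j\lambda|\ge s\exp(-4b\zeta k)\|w^0\|_Q.$$
The last expression exceeds $\varepsilon\|w^0\|_Q$ for every $k<\log(s/\varepsilon)/(4b\zeta)$.

These residuals are nonzero, and the step size is a continuous function of a nonzero residual. By the locally uniform convergence in Section 4.1 and induction on $k$, these finitely many strict inequalities persist for the instance (24), started at $W_\ell^*+w^0$, once $\ell$ is large. Since $\delta_0\le\|w^0\|_Q$, that instance has
$$K(\varepsilon)\ge\frac{\log(s/\varepsilon)}{4b\min\{s,\ C(s^2+\mu)\}}. \tag{28}$$

It remains to choose $s$. Below, $c$ denotes positive constants depending only on the algorithmic parameters. The choice $s=2\varepsilon$ gives $K(\varepsilon)\ge c/\varepsilon$.

If $s_0\sqrt\mu\le2\varepsilon$, the same choice also gives
$$K(\varepsilon)\ge\frac c{\varepsilon^2}\ge\frac c\mu\log\Big(1+\frac\mu{\varepsilon^2}\Big).$$

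If $x:=s_0\sqrt\mu/\varepsilon>2$, the choice $s=s_0\sqrt\mu$ gives $K(\varepsilon)\ge c\mu^{-1}\log x$. The ratio $\log x/\log(1+x^2/s_0^2)$ has a positive infimum on $[2,\infty)$, so again $K(\varepsilon)\ge c\mu^{-1}\log(1+\mu/\varepsilon^2)$.

Each of the two terms of $\Gamma_\mu(\varepsilon)$ is thus attained up to a constant. Taking the instance for the larger term completes the proof. ∎

*Remark 16.* For $R_i=\nu\beta I$ with $\nu>-1/4$ and $Q=G$, the subproblems are solved by singular value thresholding, entrywise thresholding, and scaling. These operations preserve padding by zero rows and columns. For this choice, Theorems 9 and 15 therefore hold for all $p,q\ge2$, with constants depending only on $\beta,\nu,\eta,\gamma$.

## 5. Conclusion

For every relaxation factor $\eta>0$ and strongly convex subproblems, PFPSM converges globally on SPCP exactly when (6) holds. For fixed parameters satisfying (6), $\mu\le1$, and small $\varepsilon$, its worst-case iteration count has the order $\varepsilon^{-1}+\mu^{-1}\log(1+\mu\varepsilon^{-2})$. A fixed choice of $\eta$ can affect the constants but not this order.

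We do not claim that the powers of $1/\mu$ in the last-iterate estimates are optimal. By Remark 10, the factor $C(1+1/\mu)$ in Lemma 12 can be replaced by one when $\gamma b\le2a$. Whether it can be made independent of $\mu$ for all admissible parameters is left open.
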